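# Cooperation from imperfect sampling in long prisoner's dilemmas with threshold strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who learn from finitely many observations misjudge their opponents, and simulations suggest that these errors can favour cooperation. We prove such an effect for the $m$-round prisoner's dilemma with threshold strategies, whose only Nash equilibrium is permanent defection. Two logit learners with a fixed memory-loss rate update after observing $N$ of the opponent's strategies. We let $m\to\infty$, with $N\approx m^\nu$ and a normalised intensity of selection $\alpha\log m$. The critical intensity is $\alpha_c=2+\nu$ for $0<\nu<1$, and $\alpha_c=2$ for $\nu>1$ and for deterministic learning. Below $\alpha_c$ the players cooperate in a positive fraction of rounds in the long run, whatever their initial beliefs. Above it, for all but countably many memory-loss rates, players who start near a common pure belief unravel to defection. They stay there much longer than the unravelling took, and for ever if learning is deterministic. Thus for $2<\alpha<3$ batches of intermediate size sustain cooperation where smaller and larger ones fail. Under an explicit further condition the fraction of cooperative rounds tends to one. For full memory loss we also show that deterministic learning with $\alpha>2$ defects from all but a vanishing fraction of initial beliefs, and we determine when noise produces regular cycles of full amplitude.

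## I. Introduction

Backward induction predicts that two people who play a prisoner's dilemma a known number of times will never cooperate. Laboratory subjects behave differently. With experience they adopt threshold strategies: they reciprocate up to some round and defect afterwards. The threshold then drifts slowly towards the start of the game [1,2]. A dynamic theory has to say whether this unravelling ends in permanent defection.

Chance can matter for questions of this kind. Imhof, Fudenberg and Nowak [3] considered the strategies always cooperate, always defect (ALLD) and tit-for-tat (TFT). They found that a finite population can cycle and spend most of its time near TFT, where an infinite population defects. Galla [4,5] looked for the counterpart in learning. In his model two players adapt after each batch of $N$ games, and the noise comes from their imperfect samples of each other's mixed strategies. He computed the spectrum of small oscillations, of amplitude $N^{-1/2}$, about a stable fixed point. He also observed in simulations that small batches can favour TFT where large batches favour ALLD. An expansion about a fixed point does not describe such a reversal.

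Later simulations showed that intrinsic fluctuations help reinforcement learners to reach cooperative equilibria [6,7]. The long-run behaviour of learning with discounted memory has been studied by large-deviation methods [8] and in the limit of rare errors [9]. This work mostly concerns transitions between outcomes that are stable without noise. We ask whether sampling noise can maintain cooperation between two learners in a game that has no cooperative equilibrium.

Several ingredients of the answer are known from other settings. A small probability of meeting a reciprocator can defeat backward induction [10], and so can variation among threshold strategies in a population [11]. Perturbed deterministic dynamics can cycle in the centipede game [12]. In infinite populations a single observation in a small sample can change a best reply [13], and agents who test each strategy in a few trials cooperate in the centipede game [14]. Excitable systems can turn rare fluctuations into regular oscillations, an effect called self-induced stochastic resonance [15].

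Here we apply Galla's learning rule to threshold strategies and separate the effect of erratic choices from the effect of sampling them. Our first result is the critical intensity of selection as a function of the batch size, in the limit of long games. It is not monotonic, and there is a window in which intermediate batches sustain cooperation while deterministic learning loses it. Our second result, for full memory loss, identifies the motion inside this window.

## II. Model

The stage game has payoffs $T>R>P>S$. We write
$$g=R-P,\qquad \gamma=T-R,\qquad \ell=P-S .$$
One game consists of $m$ rounds. Strategy $k\in\{0,\dots,m\}$, which we also call *level* $k$, plays TFT in the first $k$ rounds and defects thereafter. Level $0$ is ALLD and level $m$ is TFT. There are no complexity costs. The total payoff of $k$ against $j$ is
$$a_{kj}=mP+g\min(k,j)+(g+\gamma)\mathbf 1_{k<j}-\ell\,\mathbf 1_{k>j}.$$
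Equivalently, $a_{kj}=mP+gj-\ell+\varphi(j-k)$, where
$$\varphi(d)=\begin{cases}0,&d<0,\\ \ell,&d=0,\\ \ell+\gamma-g(d-1),&d\ge1.\end{cases}\tag{1}$$
The highest level used by either player is never a best reply unless it is $0$. Hence mutual ALLD is the only Nash equilibrium.

Alice and Bob learn as in [5]. Alice plays level $k$ with probability $x_k(t)\propto e^{\beta A_k(t)}$. Bob draws $N$ independent levels $j_1,\dots,j_N$ from his mixed strategy $y(t)$, and Alice updates her attractions by
$$A_k(t+1)=(1-\lambda)A_k(t)+\frac1N\sum_{n=1}^N a_{kj_n}.\tag{2}$$
Bob does the same, simultaneously. Here $\lambda\in(0,1]$ is the memory-loss rate. As in [5], a player observes the strategies drawn by the opponent, and not only the moves they produce. For $N=\infty$ the sum is replaced by its mean, which gives deterministic learning.

We take attractions of the form $A_k=\lambda^{-1}\sum_j a_{kj}p_j$, where the probability vector $p$ is Alice's *belief*. Identifying a batch with its empirical distribution $\hat y$, Eq. (2) becomes
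$$p(t+1)=(1-\lambda)p(t)+\lambda\hat y(t).$$
With $b=\beta/\lambda$, the *response* to a belief $p$ is
$$x_k=\frac{e^{bV_p(k)}}{Z},\qquad V_p(k)=\sum_jp_j\varphi(j-k),\qquad Z=\sum_ke^{bV_p(k)}.\tag{3}$$

The payoffs and $\lambda$ are fixed throughout. We let $m\to\infty$ with
$$b\ell=\alpha\log m,\qquad N=\lceil m^\nu\rceil ,\tag{4}$$
where $\alpha>0$ and $\nu\in(0,1)\cup(1,\infty]$ are fixed. The value $\nu=\infty$ stands for $N=\infty$. The scaling means that a player who is sure to meet ALLD picks each other level with probability about $m^{-\alpha}$.

The expected fraction of rounds with mutual cooperation at time $t$ is
$$Q(t)=\frac1m\sum_{k,j}x_k(t)y_j(t)\min(k,j).$$
We write $\bar Q$ for its average over the first $\lceil m\log m\rceil$ updates. The point mass at level $k$ is $e_k$, and distances between beliefs are measured by
$$\|u\|_k=\sum_j|u_j|\,\bigl(1+(j-k)_+\bigr).$$

## III. Results and Discussion

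The outcome of learning is governed by
$$\alpha_c(\nu)=\begin{cases}2+\nu,&0<\nu<1,\\ 2,&1<\nu\le\infty.\end{cases}$$
Above this value cooperation unravels at constant speed.

**Theorem 1.** *Let $\alpha>\alpha_c(\nu)$, and suppose that $\gamma/(\gamma+g)$ is not a positive integer power of $1-\lambda$. Let $r$ be the least positive integer with $(1-\lambda)^r<\gamma/(\gamma+g)$. There are $\eta_0,\varepsilon>0$ with the following property. If both initial beliefs satisfy $\|p-e_{k_0}\|_{k_0}\le\eta_0$ for a common $k_0$, then with probability tending to one both mixed strategies give weight $1-o(1)$ to the level*
$$k(t)=\max\{0,\;k_0-1-\lfloor t/r\rfloor\}.$$
*This holds uniformly for $t\le m^{1+\varepsilon}$ if $\nu<1$, for $t\le\exp(m^\varepsilon)$ if $1<\nu<\infty$, and for all $t$ if $N=\infty$. In particular $\mathbb E\bar Q\to0$.*

The two initial beliefs need not be equal, so the conclusion does not rely on exact symmetry between the players.

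Below $\alpha_c$ cooperation is continually restored. Put
$$h=\frac{\max(\ell,\gamma)}{g+\max(\ell,\gamma)},\qquad \Delta=\ell+\gamma\min\Bigl\{1,\frac h{1-\lambda}\Bigr\},$$
with $\Delta=\ell+\gamma$ for $\lambda=1$.

**Theorem 2.** *(a) Let $\alpha<\alpha_c(\nu)$. There is $c_0>0$ such that, for all large $m$ and all initial beliefs,*
$$\mathbb E\bar Q\ge c_0,\qquad \liminf_{t\to\infty}\frac1t\sum_{s<t}Q(s)\ge c_0\quad\text{almost surely}.$$
*(b) If $\alpha\Delta/\ell<\alpha_c(\nu)$, then the same holds for every $c_0<1$.*

Together these theorems give a sharp window. Fix $2<\alpha<3$, take $\lambda$ as in Theorem 1, and start from mutual TFT. Then $\mathbb E\bar Q$ stays positive if
$$\alpha-2<\nu<1,\tag{5}$$
and it tends to zero if $\nu<\alpha-2$ or $\nu>1$. This holds for all prisoner's dilemma payoffs.

Part of the window has almost full cooperation whenever $\Delta<3\ell/2$. This is the case for every $\lambda$ if $T-R<(P-S)/2$. It is also the case in donation games with a benefit-to-cost ratio above $2/(1-\lambda)$. For example, take a ratio of $5$, $\lambda=0.2$ and $\alpha=2.2$. Deterministic learners who start at mutual TFT lose one round of cooperation every eight updates and never regain it. Learners with $N\approx m^{0.8}$ cooperate in almost all rounds, even if they start at mutual ALLD.

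The exponents have a simple explanation. At ALLD a player tries a high level with probability of order $m^{1-\alpha}$, and meeting this trial with a high level is worth an amount of order $m$. A deterministic learner sees only the product $m^{2-\alpha}$, which is negligible for $\alpha>2$. A sampling learner usually sees no trial at all. When she does see one, it has weight of order $1/N$ in her belief and is worth $m/N$. For $N\ll m$ this makes her switch, and her opponent follows. Such batches arrive at rate $Nm^{1-\alpha}$, and their effect takes of order $m$ updates to unravel. Cooperation therefore persists if $N\ll m$ and $Nm^{2-\alpha}\gg1$, which is (5).

For full memory loss we can treat many more initial beliefs and identify the cycles.

**Theorem 3.** *Let $\lambda=1$ and $\alpha>2$.*

*(a) Let $N=\infty$. Suppose that each initial belief is either a point mass or satisfies $\max_jp_j\le(\log m)^{-2}$. Then both players use ALLD with probability $1-o(1)$, uniformly for $t\ge2m$.*

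*(b) Let $\alpha-2<\nu<\min\{1,\alpha(\ell+\gamma)/\ell-2\}$, and let both initial beliefs be $e_0$. Then for every non-integer $s>0$,*
$$Q(\lfloor sm\rfloor)\longrightarrow 1-(s-\lfloor s\rfloor)\quad\text{in probability}.$$

A coordinate of a uniformly random belief exceeds $u$ with probability $(1-u)^m$. The beliefs excluded in (a) therefore fill at most a fraction $(m+1)e^{-m/(\log m)^2}$ of the simplex.

For $\lambda=1$ and $\alpha>2$, the three theorems classify the motion from mutual ALLD on the time scale $m$, apart from boundary cases.

| Batch exponent | Motion | Mean cooperation |
|---|---|---|
| $\nu<\alpha-2$ or $\nu>1$ | defection persists | $0$ |
| $\alpha-2<\nu<\min\{1,\alpha(\ell+\gamma)/\ell-2\}$ | sawtooth of period $m+o(m)$ | $1/2$ |
| $\alpha(\ell+\gamma)/\ell-2<\nu<1$ | unravelling is interrupted early | $1$ |

For the stage payoffs of [5], $(T,R,P,S)=(5,3,1,0.1)$, the whole window (5) is of sawtooth type. Unlike the quasi-cycles of that paper, these cycles span the entire range from defection to cooperation although $N\to\infty$. Noise starts each cycle, but the period is set by backward induction and is asymptotically deterministic.

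The results have limits. They are asymptotic in $m$, at fixed $\lambda$, and restricted to threshold strategies. For finite $N$, Theorem 1 concerns long finite times and not the stationary distribution. We do not exclude other deterministic attractors outside the stated sets of initial beliefs. The case $N=1$ with a memory that grows with $m$ remains open.

Within these limits, the size of a learner's sample can decide between permanent defection and almost complete cooperation. The deterministic equations average rare trials before the opponent responds to them, and so they can miss the outcome even when batches are large.

## Appendix

### A. Elementary estimates

Constants $c,C>0$ do not depend on $m$ or on the beliefs, and $m$ is always large. An event is *negligible* if its probability is at most $\exp(-m^c)$. Its complement holds *with overwhelming probability* (w.o.p.).

A batch is *accurate* if its weight on every interval of levels is within $N^{-1/3}$ of the probability of that interval. By Hoeffding's inequality, all batches in a period of polynomial length are accurate w.o.p.

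Write $p_{>k}=\sum_{j>k}p_j$, and similarly for other tails. Let $E_p(k)=\sum_jp_j(j-k)_+$. With $V_p(m+1)=0$, Eq. (1) gives
$$G_p(j):=V_p(j-1)-V_p(j)=\ell p_{j-1}+\gamma p_j-gp_{>j},\tag{6}$$
$$V_p(k)\le\min\{\ell+\gamma p_{>k},\ (\ell+\gamma)p_{\ge k}\},\tag{7}$$
$$-gE_p(k)\le V_p(k)\le\ell+\gamma+g-gE_p(k).\tag{8}$$
Also $Z\ge1$, because $V_p(m)\ge0$. We use two consequences.

**(F1)** If $E_p(k)\ge m^c$, then the response gives negligible probability to the levels $\le k$. This follows from (8), since $E_p$ is non-increasing.

**(F2)** Fix $h'>h$. If $p_{\ge k}\ge h'$, then the response gives probability $1-o(1)$ to the levels $\ge k-1$. Indeed, for $j\le k-1$, Eq. (6) gives $G_p(j)\le\max(\ell,\gamma)(1-h')-gh'<0$, so $x_{j-1}/x_j\le m^{-c}$.

### B. Unravelling

**Lemma 1.** *Let $I=\{k\}$ or $I=\{k-1,k\}$. Fix $\kappa,H>0$ and $d_0\ge1$, and call the levels above $k+d_0$ far. Let $p^*$ be a belief such that $V_{p^*}$ attains its maximum $F$ in $I$, and*

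- *$G_{p^*}(j)\le-\kappa$ for $1\le j\le\min I$,*
- *$V_{p^*}(j)\le F-\kappa$ for $j>k$,*
- *$V_{p^*}(j)\le F-H$ for far $j$.*

*Let $2<\alpha'<\alpha H/\ell$. There is a constant $\eta>0$ such that the following holds whenever $\|p-p^*\|_k\le\eta$. The response to $p$ gives probability at most $m^{-\alpha'}$ to each far level, and at most $m^{-c}$ to all other levels outside $I$ together.*

*Define the error of a batch from this response as its average of $f(j)=\mathbf 1_{j\notin I}(1+(j-k)_+)$, and fix $\eta'>0$. The error is at most $\eta'$ if $N=\infty$, and is so w.o.p. if $1<\nu<\infty$. If $\nu<1$, then the error is at most $\eta'$ and the batch contains no far level, except with probability $O(m^{1+\nu-\alpha'})$.*

*Proof.* We have $|V_p-V_{p^*}|\le C\eta$ on the levels $\ge k-1$, and $|G_p-G_{p^*}|\le C\eta$ everywhere. For small $\eta$ the bounds on the response follow from (3), with a geometric sum for the levels below $I$.

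The mean of $f$ is $O(m^{-c}+m^{2-\alpha'})=o(1)$, and $0\le f\le m+1$. By the Chernoff bound the error exceeds $\eta'$ with probability at most $e^{-cN/m}$. This settles $\nu>1$. For $\nu<1$, a far level occurs with probability at most $N(m+1)m^{-\alpha'}$. On the other levels $f\le1+d_0$, and the Chernoff bound gives $e^{-cN}$. ∎

*Proof of Theorem 1.* Define reference beliefs by $p^*(0)=e_{k_0}$ and $p^*(t+1)=(1-\lambda)p^*(t)+\lambda e_{k(t)}$. Fix $t$, and write $k=k(t)$ and $q=(1-\lambda)^r$.

Each level strictly between $k$ and $k_0$ has been played for exactly $r$ consecutive updates, starting when all weight was above it. Hence $p^*_{>j}\le q\,p^*_{\ge j}$ for every $j>k$, and so
$$\gamma p^*_j-gp^*_{>j}\ge\kappa_1p^*_{\ge j},\qquad \kappa_1=\gamma-(\gamma+g)q>0 .$$
By (6), $G_{p^*}(j)\ge0$ for $j>k$, and $G_{p^*}(k+1)\ge\min(\ell,\kappa_1)$. Summing (6) over $j>k$ gives $V_{p^*}(k)\ge\ell$.

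If $k\ge1$, then $p^*_{>k}\ge(1-\lambda)^{r-1}$. The assumption on $\lambda$ gives
$$G_{p^*}(k)\le\gamma-(\gamma+g)(1-\lambda)^{r-1}<0 .$$
Also $G_{p^*}(j)=-g$ for $j<k$. Finally, (7) gives $V_{p^*}(k+d)\le(\ell+\gamma)q^{d-1}$ for $d\ge1$.

Lemma 1 therefore applies, uniformly in $t$, with $I=\{k\}$, any $H<\ell$ and a suitable $d_0$. We may thus take $\alpha'>\alpha_c(\nu)$.

Suppose that all batches before time $t$ have error at most $\eta'$. Since $\|u\|_{k-s}\le(1+s)\|u\|_k$, each player's belief satisfies
$$\|p(t)-p^*(t)\|_{k(t)}\le(1-\lambda)^t(2+t)\eta_0+2\eta'\sum_{s\ge1}\lambda(1-\lambda)^{s-1}(1+s).$$
This is at most $\eta$ if $\eta_0$ and $\eta'$ are small. The lemma then applies at time $t$. Induction and a union bound give the stated time ranges, because $1+\nu-\alpha'<-1$ when $\nu<1$. ∎

### C. Restoration of cooperation

For $\lambda=1$ the process splits into two independent *threads*. One consists of Alice's beliefs at even times and Bob's at odd times, and the other of the remaining beliefs. For $\lambda<1$ we regard the beliefs of both players as a single thread. In either case, the beliefs of a thread are updated with batches drawn from responses to beliefs of the same thread.

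Fix $H>0$ with $a:=\alpha H/\ell<\alpha_c(\nu)$, and fix $\rho\in(0,1)$. Choose $\varepsilon>0$ with $6\varepsilon<\min\{1,\nu,|1-\nu|,\alpha_c-a\}$, and put $D=\lceil m^{1-\varepsilon}\rceil$.

- A *trigger* is a batch with weight at least $m^{2\varepsilon-1}$ on the levels $\ge m-D$.
- An *opportunity* is a time at which, for some belief $p$ of the thread, the response gives probability at least $\rho$ to $\{k:V_p(k)\le H\}$.

**Lemma 2.** *At an opportunity, a trigger occurs with conditional probability at least $m^{2\varepsilon-1}$. If a response gives probability at least $\rho$ to $\{k:V_p(k)\le\ell/\alpha\}$, then a trigger occurs w.o.p.*

*Proof.* Let $\pi$ be the probability that the response gives to the levels $\ge m-D$. We claim that
$$\pi\ge m^{-3\varepsilon}\min\{1,m^{1-a}\}.\tag{9}$$
Put $D_0=\lceil m^{1-2\varepsilon}\rceil$. If $E_p(m-D_0)>1/b$, then $p_{>m-D_0}\ge1/(bD_0)$. Hence $E_p(m-D)\ge m^{\varepsilon/2}$, and $\pi=1-o(1)$ by (F1).

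Otherwise (8) gives $e^{bV_p(k)}\ge e^{-g}$ on the top $D_0$ levels, so $\pi\ge e^{-g}D_0/Z$. Since $\sum_kV_p(k)_+\le\sum_d\varphi(d)_+\le C$, at most $Cb$ levels have $V_p>1/b$. Summing the weights of the levels with $V_p\le H$ gives
$$\rho Z\le Cb\,m^a+e(m+1).$$
This proves (9).

If $\nu<1$, a single sample $\ge m-D$ is a trigger. It occurs with probability at least $1-e^{-N\pi}\ge m^{2\varepsilon-1}$. If $\nu>1$, then $\pi\ge m^{3\varepsilon-1}$. By the Chernoff bound the batch gives weight at least $\pi/2$ to these levels w.o.p., and is then a trigger.

For the last assertion, (9) holds with $a=1$. Then $\pi\ge m^{-3\varepsilon}$, and the Chernoff bound applies for every $\nu$. ∎

In particular, the event that $D$ opportunities pass without a trigger is negligible.

**Lemma 3.** *There is a constant $s_0$ such that, after a trigger at time $t$, the following holds w.o.p. For all $s\ge s_0$, every response of the thread at time $t+s$ gives probability $1-o(1)$ to the levels $\ge m-3D-s$.*

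*Proof.* Only $s\le m$ matters, so we may assume that all batches are accurate. Fix $h'\in(h,1)$, and suppose that Bob produced the trigger.

Let $\lambda<1$. For bounded $s\ge1$, Alice's belief at time $t+s$ has
$$E_p(m-2D)\ge\lambda(1-\lambda)^{s-1}m^\varepsilon .$$
By (F1) her batches have weight $1-o(1)$ above $m-2D$. For bounded $s\ge2$, Bob's belief then has $E_p(m-3D)\ge\lambda D/2$, so his batches have weight $1-o(1)$ above $m-3D$. After a bounded number $s_0$ of updates both beliefs satisfy $p_{\ge m-3D}\ge h'$. For $\lambda=1$, the first step of this argument gives the same conclusion for the thread at time $t+2$.

By (F2), if all beliefs of the thread satisfy $p_{\ge k}\ge h'$, then one update later they satisfy $p_{\ge k-1}\ge h'$. Induction and (F2) complete the proof. ∎

*Proof of Theorem 2(a).* Choose $\delta\in(0,1)$ so small that $H=\ell+\gamma\delta$ satisfies $\alpha H/\ell<\alpha_c$, and that $(\ell+\gamma)\delta\le\ell/\alpha$. Put $\rho=\delta/4$. Let $L$ be the least positive integer with $(1-\lambda)^L\le\delta/2$. We discard negligible events, and in particular assume that all batches are accurate.

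Let $K(t)$ be the least $k\ge0$ such that all beliefs of the thread have $p_{>k}\le\delta$. Consider a period without triggers.

By (7), the levels above $K$ have $V_p\le\ell/\alpha$. By the last assertion of Lemma 2, every response in this period gives them probability less than $\delta/4$. Their batch weight is then at most $\delta/2$, so $K$ does not increase.

The levels $\ge K$ have $V_p\le H$. Suppose that a block of $L$ updates contains no opportunity and leaves $K$ unchanged. Then $K\ge1$, and all batches in the block have weight at most $\delta/2$ on the levels $\ge K$. At the end of the block $p_{\ge K}\le(1-\lambda)^L+\delta/2\le\delta$, which contradicts the minimality of $K$.

Thus each block contains an opportunity or a decrease of $K$, and there are at most $m$ decreases. It follows that w.o.p. every period of $L(m+D)$ updates before time $\lceil m\log m\rceil$ contains a trigger.

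For $\lambda<1$, select a sequence of triggers with gaps between $m$ and $m+L(m+D)$. By Lemma 3, the $m$ updates after each of them contribute at least $m/2-o(m)$ to $\sum_tQ(t)$. Hence $\bar Q\ge1/(2L+2)-o(1)$.

For $\lambda=1$ we have $L=1$, so the gaps between triggers in each thread are at most $m+o(m)$. By Lemma 3, each thread plays above $m/4$ with probability $1-o(1)$ for a fraction at least $3/4-o(1)$ of the time. Both threads do so simultaneously for a fraction at least $1/2-o(1)$. Hence $\bar Q\ge1/8-o(1)$.

These bounds hold w.o.p., uniformly in the initial beliefs, which gives the bound on $\mathbb E\bar Q$. By the Markov property the same bound holds for the conditional mean over each later period of $\lceil m\log m\rceil$ updates. The strong law for bounded martingale differences gives the almost sure statement. ∎

*Proof of Theorem 2(b).* Choose $h'\in(h,1)$ so close to $h$ that
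$$H=\ell+\gamma\min\{1,h'/(1-\lambda)\}$$
satisfies $\alpha H/\ell<\alpha_c$. Put $\rho=h'/4$, and choose $L\ge1$ with $(1-\lambda)^L\le h'/2$. We show that every block of $L$ updates with accurate batches contains an opportunity.

If $H=\ell+\gamma$, then every time is an opportunity, by (7). Otherwise $\lambda<1$. At the start of the block, let $K$ be the largest level such that some belief has $p_{\ge K}>h'$. Both beliefs then have $p_{>K}\le h'$.

Suppose that the block contains no opportunity. As long as $p_{>K}\le h'$, the levels $\ge K$ have $V_p\le H$, and so receive batch weight at most $h'/2$. By induction $p_{>K}\le h'$ persists, and at the end of the block both beliefs have $p_{\ge K}\le h'$.

At some update, therefore, one player's value of $p_{\ge K}$ falls from above $h'$ to at most $h'$. Just before that update,
$$h'<p_{\ge K}\le h'/(1-\lambda).$$
By (F2) her response is concentrated on the levels $\ge K-1$. By (7) these have $V_p\le\ell+\gamma p_{\ge K}\le H$. This is an opportunity, a contradiction.

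Thus w.o.p. every period of $LD=o(m)$ updates contains a trigger in each thread. Lemma 3 gives $\bar Q=1-o(1)$ w.o.p., and we conclude as in part (a). ∎

### D. Diffuse beliefs under full memory loss

From now on $\lambda=1$ and $\alpha>2$, and we follow one thread. Each belief is the batch drawn from the previous response.

A *pair state at $k$* is a belief within $\|\cdot\|_k$-distance $\eta$ of some $p^*=ue_k+(1-u)e_{k+1}$, where $0\le u\le1$ and $\eta$ is a small constant. For such $p^*$,
$$V_{p^*}(k)=\ell+\gamma(1-u),\qquad V_{p^*}(k+1)=\ell(1-u).$$
Moreover $V_{p^*}=0$ above $k+1$, and $G_{p^*}(j)=-g$ for $j\le k-1$. Lemma 1 applies with $H=\ell$, $d_0=1$ and $I=\{k-1,k\}$, or $I=\{0\}$ if $k=0$. So, with the probabilities stated there,
$$\text{a pair state at }k\text{ is followed by a pair state at }\max(k-1,0).\tag{10}$$

In the next two lemmas we index levels by their *depth* $i=m-k$, so that $V_p(i)=\sum_{j\le i}p_j\varphi(i-j)$. A response $x$ is *flat of width $n$* if $n\to\infty$, $n/3\le Z\le3n$, and
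$$x_i\le\frac{1+o(1)}Z\quad\text{for all }i,\qquad x_i\ge\frac{e^{-i/n}}Z\quad\text{for }i\le n .$$

**Lemma 4.** *If $p$ is a non-negative vector with $\max_jp_j=o(1/b)$, then the response (3) is flat.*

*Proof.* Let $W(i)=bg\sum_jp_j(i-j)_+$. This function is convex and non-decreasing, and it vanishes for $i\le0$. With $d_1=\lceil(\ell+\gamma+g)/g\rceil$, Eq. (1) gives
$$-W(i)\le bV_p(i)\le Cb\max_jp_j-W(i-d_1).\tag{11}$$
Let $n$ be the largest $i\le m$ with $W(i)\le1$. Since $W(i)\le bg\,i^2\max_jp_j$, we have $n\to\infty$. Convexity gives $W(i)\le i/n$ for $0\le i\le n$, and $W(i)\ge i/(n+1)$ for $n<i\le m$. Inserting these bounds in (11) and summing proves the claim. ∎

**Lemma 5.** *After a flat response, w.o.p. the thread reaches a pair state at some level $k\ge m-\log m$ within $O(\log m)$ updates.*

*Proof.* We prove the conclusion for all trajectories with accurate batches. It suffices to show that every sequence of such trajectories, with $m\to\infty$, has a subsequence along which the conclusion holds. We pass to subsequences freely.

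*Step 1: the width shrinks.* Suppose that the response is flat of width $n>b^2$. Its batch has atoms of size $O(b^{-2})$, and weight at least $1/20$ on the depths $\le n/4$. Thus $W(\lfloor n/2\rfloor)>1$, and by Lemma 4 the next response is flat of width at most $n/2$. After $O(\log m)$ updates we have a flat response of width $n\le b^2$.

Now $ZN^{-1/3}\to0$. The batch $p$ therefore satisfies
$$Zp_j\to1\ \text{ for fixed }j,\qquad Zp_j\le2\ \text{ for all }j,\qquad Zp_j\ge\tfrac13\ \text{ for }j\le n.\tag{12}$$
We may assume that $\theta=b/Z$ converges in $[0,\infty]$. If $\theta\to0$, Lemma 4 applies once more. In that case $W(i)\ge c\theta i^2$ for $i\le n$, so the new width is $O(\theta^{-1/2})=O(\sqrt b)$, and the new $\theta$ tends to infinity. We may therefore assume (12) with $\theta\to\theta_0\in(0,\infty]$.

*Step 2: a log-concave limit.* Keep the value of $Z$ from (12). For fixed $i$,
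$$ZV_p(i)\to\Psi(i):=\sum_{d=0}^i\varphi(d),$$
and (11) gives $ZV_p(i)\le C-gi/3$ for all $i$. The function $\Psi$ is strictly concave.

The response to $p$ is proportional to $e^{\theta ZV_p(i)}$. It is therefore tight, and we may assume that it converges to a distribution $\mu$. If $\theta_0<\infty$, then $\mu\propto e^{\theta_0\Psi}$. Otherwise $\mu$ is supported on the maximisers of $\Psi$, which are at most two adjacent points. In both cases $\mu$ is log-concave and its support is an interval.

*Step 3: concentration.* The next belief converges to $\mu$ in $\ell^1$. By (6), the increments of its function $V$ converge uniformly to
$$V_\mu(i+1)-V_\mu(i)=\ell\mu_{i+1}+\gamma\mu_i-g\mu_{<i}.$$
Let $i_0$ be the first point of the support. Then $V_\mu=0$ before $i_0$, $V_\mu(i_0)>0$, and the increment at $i_0$ is positive.

By log-concavity, each ratio $\mu_{i-s}/\mu_i$ with $s\ge1$ is non-decreasing in $i$ on the support, and each step in $i$ adds a positive ratio of this form. Hence $(\ell\mu_{i+1}+\gamma\mu_i)/\mu_{<i}$ is strictly decreasing for $i>i_0$ as long as it is positive. So the increments from $i_0$ on change sign once and vanish at most once. They tend to $-g$.

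It follows that $V_\mu$ has at most two maximisers, which are adjacent, and that the response gives them weight $1-o(1)$. Their depth is bounded along the subsequence. The following batch is the required pair state. ∎

*Proof of Theorem 3(a).* A point mass is a pair state. A belief with atoms at most $(\log m)^{-2}$ leads to a pair state within $O(\log m)$ updates, by Lemmas 4 and 5. By (10) each thread reaches a pair state at $0$ within $m$ further updates, and remains in such states for ever. Lemma 1 then gives weight $1-o(1)$ to ALLD. ∎

### E. Cycles of full amplitude

We return to indexing by levels. It remains to show that noise quickly reduces a pair state to a single level.

**Lemma 6.** *Let $\nu<1$, and fix $\eta_1>0$. From a pair state at a level $k\ge m/2$, with probability tending to one the thread reaches within $b^2+1$ updates a belief $p$ with $\|p-e_j\|_j\le\eta_1$, for some $j\ge k-b^2-1$.*

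*Proof.* During these updates, (10) holds and no far level is drawn with probability $1-o(1)$, since $1+\nu-\alpha'<0$. We may therefore draw every sample conditionally on its not being far. We also shift all levels up by one after each update, so that the pair stays at $\{k,k+1\}$. Then
$$p(t+1)=\Phi(p(t))+\xi(t).$$
Here $\Phi$ is the conditioned and shifted response, computed on a ladder of levels unbounded below. The term $\xi$ consists of the sampling error and an $O(e^{-cm})$ correction for the lower boundary.

Use the $\ell^1$ norm. The response has geometric tails, so $\mathbb E\|\xi\|\le CN^{-1/2}$. By the bounded differences inequality, with probability $1-o(1)$ we have $\|\xi(t)\|\le b^{1/4}N^{-1/2}$ at all these updates.

Let $z(p)=G_p(k)$, a linear function of $p$, and let $v=e_k-e_{k+1}$, so that $z(v)=\gamma+g$. The two pair levels in $\Phi(p)$ have weights in the ratio $e^{bz(p)}:1$. If $|z(p)|>\Lambda/b$ for a large constant $\Lambda$, the next belief is within $\eta_1$ of a point mass, and we are done.

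Suppose instead that $|z(p(t))|\le\Lambda/b$ for $b^2$ updates. The weight of a level at distance $d\ge1$ from the pair is at most $m^{-cd}$. By (6), its logarithm is $Cb(d+1)$-Lipschitz in $p$ on the convex set of pair states. The differences $w_t=p(t+1)-p(t)$ therefore satisfy
$$w_{t+1}=s_t\,z(w_t)\,v+O\bigl(m^{-c}\|w_t\|+b^{1/4}N^{-1/2}\bigr),\qquad cb\le s_t\le b.\tag{13}$$

Call $w$ *growing* if $|z(w)|\ge\max\{N^{-1/2},\,b^{-3}\|w\|\}$. If $w_t$ is growing, the error in (13) is $o(b|z(w_t)|)$. Then $w_{t+1}$ is growing too, and $|z(w_{t+1})|\ge2|z(w_t)|$. Since $z(w_t)$ is bounded, this can last only $O(\log N)=O(b)$ updates.

If $w_t$ is not growing, (13) gives $\|w_{t+1}\|\le\|w_t\|/2+3bN^{-1/2}$. After $O(b)$ such updates, $\|w_{t+1}\|\le7bN^{-1/2}$. From then on, $|z(w_{t+1})|\ge N^{-1/2}$ suffices to make $w_{t+1}$ growing.

Given the past, the new value of $z(p)$ is an average of $N$ independent bounded variables. Their variance is bounded below, because both pair levels have probability bounded below. By the Berry–Esseen theorem, the new value differs from the old one by at least $N^{-1/2}$ with probability at least $c$. Our supposition therefore has probability at most $(1-c)^{b^2-O(b)}+o(1)$. ∎

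*Proof of Theorem 3(b).* Call a belief *resting* if it is supported on $\{0,1\}$ and has $p_1\le\eta$, with $\eta$ small. We follow one cycle from a resting belief. All statements below hold with probability tending to one.

*Waiting.* For a resting belief, $V_p(0)=\ell+\gamma p_1$, $V_p(1)=\ell p_1$ and $V_p(j)=0$ for $j\ge2$. The levels $\ge2$ are thus equally likely, and their total probability lies between $cm^{1-\alpha(1+\gamma\eta/\ell)}$ and $m^{1-\alpha}$. Until one of them is drawn, accurate batches keep the belief resting.

Since $\nu>\alpha-2$, for small $\eta$ such a level is drawn within $o(m)$ updates. Since $Nm^{1-\alpha}\to0$, the first batch with such a sample contains only one. Its level $j$ is uniform on $\{2,\dots,m\}$, so $j\ge m/\log m$.

*Restarting.* Now $E_p(1)\ge(j-1)/N\ge m^c$, so by (8) the levels $0$ and $1$ have negligible weight in (3). On all other levels, $V_p$ equals the function associated with the vector $e_j/N$, for which these two levels also have negligible weight. By Lemma 4 the response is flat. By Lemmas 5 and 6, within $O(\log^2m)$ updates the belief is close to a point mass at a level $m-O(\log^2m)$.

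*Unravelling.* For $p^*=e_{k+1}$, Lemma 1 applies with $I=\{k\}$, $d_0=1$ and $H=\ell+\gamma$. Since $\nu<\alpha(\ell+\gamma)/\ell-2$, we may take $\alpha'>2+\nu$. The failure probability per update is then $o(1/m)$. The thread descends by exactly one level per update, and it ends in a resting belief.

Each cycle thus takes $m+o(m)$ updates, all but $o(m)$ of which are spent descending at unit speed from level $m-o(m)$. Both threads start at rest, and only boundedly many cycles occur before time $sm$. For non-integer $s$, both responses at time $\lfloor sm\rfloor$ are therefore concentrated at levels $m\bigl(1-(s-\lfloor s\rfloor)\bigr)+o(m)$. This proves the claim. ∎
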